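# A Short Proof of the PAC-Bayes Risk Bound for General Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the PAC-Bayes bound of Germain, Lacasse, Laviolette and Marchand for convex combinations of classifiers, with its original constants. The proof uses neither the PAC-Bayes theorem nor the convexity of the Kullback-Leibler divergence. After Markov's inequality, the bound is the expectation of one pointwise inequality, which follows from the binomial theorem and $\ln x\le x-1$.

## 1 Introduction

The PAC-Bayes theorem [1, 2, 3] compares the true and empirical error rates of a classifier drawn from a data-dependent posterior. Germain, Lacasse, Laviolette and Marchand [4, Theorem 2] extended it to losses that are power series in the margin of a weighted vote. They express such a loss as the error rate of a random product of classifiers, compute a divergence on the space of products, and then quote the PAC-Bayes theorem. That theorem is itself the linear case of their result, so a self-contained proof must establish it along the way.

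The shortest proofs of the PAC-Bayes theorem that we know [2, 3, 5, 6, 7, 8] all pass through the divergence between the empirical and true error rates of each *individual* classifier. They need a convexity lemma to reach these individual divergences, a binomial estimate to control them, and a change-of-measure lemma. The betting approach [9] gives a stronger statement, but it needs a regret bound and still uses the convexity step.

Here we bypass the individual divergences, and with them the two lemmas that concern them. We weight errors and successes by two numbers that are common to all classifiers and are chosen after the posterior is known. The resulting inequality is affine in the error rates and can simply be averaged.

Several ingredients are borrowed. The random product and the computation of its divergence are from [4], and we rederive both. Applying Markov's inequality to a reciprocal binomial probability is taken from Langford [3]. Bounding one term of a binomial sum by the whole sum, and changing measure through $\ln x\le x-1$, are textbook devices [10]. Exponential weights fixed before sampling underlie Catoni's bound [11], and their relation to the binary divergence appears in [7, Proposition 2.1]. Bounds uniform in such weights are deduced *from* the PAC-Bayes theorem in [12], and a common betting parameter is chosen after sampling in [9, 13] to obtain Bernstein-type bounds. Our contribution is to insert common weights directly into Langford's binomial probability.

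## 2 Basic Definitions and Motivation

Let $D$ be a distribution on $\mathcal X\times\{-1,+1\}$, and let $S=\langle(\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m)\rangle\sim D^m$. Let $\mathcal H$ be any set of classifiers $h:\mathcal X\to\{-1,+1\}$, equipped with a prior $P$ that does not depend on $S$.¹ A posterior $Q$ on $\mathcal H$ defines the vote $f_Q(\mathbf x)=\mathbf E_{h\sim Q}\,h(\mathbf x)$. The losses treated in [4] are

$$
\zeta_Q(\mathbf x,y)\overset{\rm def}{=}\frac12+\frac12\sum_{k=1}^\infty g(k)\,\big(-yf_Q(\mathbf x)\big)^k. \tag{1}
$$

Their bound involves the two constants

$$
c\overset{\rm def}{=}\sum_{k=1}^\infty|g(k)|,\qquad \overline k\overset{\rm def}{=}\frac1c\sum_{k=1}^\infty k\,|g(k)|,
$$

and its statement presupposes that $0<c<\infty$. Write $\widehat{\zeta_Q}$ for the average of the loss over $S$ and $\zeta_Q$ for its expectation under $D$. The quantities to be compared are

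$$
q\overset{\rm def}{=}\frac1c\Big[\widehat{\zeta_Q}-\frac12\Big]+\frac12,\qquad 
p\overset{\rm def}{=}\frac1c\Big[\zeta_Q-\frac12\Big]+\frac12. \tag{2}
$$

We use the divergences

$$
\mathrm{kl}(q\|p)\overset{\rm def}{=}q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p},\qquad 
\mathrm{KL}(Q\|P)\overset{\rm def}{=}\mathop{\mathbf E}_{h\sim Q}\ln\frac{dQ}{dP}(h).
$$

As usual, $0\ln(0/v)=0$ for $v\ge0$, $u\ln(u/0)=\infty$ for $u>0$, and $\mathrm{KL}(Q\|P)=\infty$ if $Q$ has no density with respect to $P$.

To see the idea, suppose that $0<p,q<1$, and put $a=q/p$ and $b=(1-q)/(1-p)$. Then

$$
q\ln a+(1-q)\ln b=\mathrm{kl}(q\|p),\qquad ap+b(1-p)=1.
$$

With $a$ and $b$ held fixed, both left-hand sides are affine in $(q,p)$, so they commute with averaging over classifiers. We therefore look for an affine bound that holds for all $a$ and $b$ at once.

## 3 A Direct Proof of the Risk Bound for Convex Combinations

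Following [4], draw an integer $K$ with $\Pr(K=k)=|g(k)|/c$, and then draw $h_1,\dots,h_K$ independently from $Q$. Let $\mathbf E_Q$ denote expectation over this draw, and let $\mathbf E_P$ denote the same with $P$ in place of $Q$. Each draw determines a zero-one loss

$$
\ell(\mathbf x,y)\overset{\rm def}{=}\frac12+\frac12\,\mathrm{sgn}(g(K))\prod_{j=1}^K\big(-yh_j(\mathbf x)\big),
$$

with error count $N=\sum_{i=1}^m\ell(\mathbf x_i,y_i)$ and error rate $r=\mathbf E_{(\mathbf x,y)\sim D}\,\ell(\mathbf x,y)$. Given $K=k$, the product has mean $(-yf_Q(\mathbf x))^k$. Hence $\mathbf E_Q\,\ell(\mathbf x,y)=\frac1c[\zeta_Q(\mathbf x,y)-\frac12]+\frac12$, and

$$
\mathbf E_Q\,N=mq,\qquad \mathbf E_Q\,r=p. \tag{3}
$$

In particular, $p,q\in[0,1]$.

The bounds below are trivial when $\overline k\cdot\mathrm{KL}(Q\|P)=\infty$, so we consider only posteriors for which it is finite. The draw from $Q$ then has density $L=\prod_{j=1}^K\frac{dQ}{dP}(h_j)$ with respect to the draw from $P$. Since $\ln L$ is a sum of $K$ terms, each of mean $\mathrm{KL}(Q\|P)$ given $K$, we have²

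$$
\mathbf E_Q\ln L=\overline k\cdot\mathrm{KL}(Q\|P). \tag{4}
$$

We can now prove the affine bound.

**Theorem 1** *Let $\delta\in(0,1]$. With probability at least $1-\delta$ over $S\sim D^m$, all posteriors $Q$ and all $a,b>0$ satisfy*

$$
q\ln a+(1-q)\ln b-\big[ap+b(1-p)-1\big]\;\le\;\frac1m\left[\overline k\cdot\mathrm{KL}(Q\|P)+\ln\frac{m+1}\delta\right].
$$

**Proof** Put $M=(m+1)/\delta$ and $B=\binom mN r^N(1-r)^{m-N}$. For a fixed draw, $N$ is binomial under $S\sim D^m$, and $B$ is the probability of its observed value. Each value of positive probability thus contributes exactly $1$ to $\mathbf E_S[1/B]$, so $\mathbf E_S[1/B]\le m+1$. Exchanging $\mathbf E_S$ with $\mathbf E_P$ and applying Markov's inequality, we find that with probability at least $1-\delta$,

$$
\mathbf E_P[1/B]\le M. \tag{5}
$$

This event does not involve $Q$, $a$ or $b$. Fix a sample in it, take any $Q$, $a$ and $b$, and set

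$$
U=\frac1{MLB},\qquad V=ar+b(1-r).
$$

Since $L$ is the density of the draw, $\mathbf E_Q\,U=\mathbf E_P\big[\mathbf 1_{L>0}/(MB)\big]\le1$. In particular, $0<U<\infty$ almost surely under the draw from $Q$.

One term of the binomial expansion of $V^m$ is at most the whole sum:

$$
B\,a^Nb^{m-N}=\binom mN(ar)^N\big(b(1-r)\big)^{m-N}\le V^m. \tag{6}
$$

Multiply by $U$, take logarithms, and use $\ln x\le x-1$:

$$
N\ln a+(m-N)\ln b-\ln L-\ln M\;\le\;\ln U+m\ln V\;\le\;(U-1)+m(V-1). \tag{7}
$$

Now apply $\mathbf E_Q$. Equations 3 and 4 and $\mathbf E_Q\,U\le1$ give

$$
m\big[q\ln a+(1-q)\ln b\big]-\overline k\cdot\mathrm{KL}(Q\|P)-\ln M\;\le\;m\big[ap+b(1-p)-1\big].\qquad\blacksquare
$$

Choosing the weights as in Section 2 yields the main theorem of [4].

**Theorem 2** *Let the loss be given by Equation 1. For every $D$, every set $\mathcal H$ of binary classifiers, every prior $P$ on $\mathcal H$ and every $\delta\in(0,1]$, with probability at least $1-\delta$ over $S\sim D^m$, all posteriors $Q$ on $\mathcal H$ satisfy*

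$$
\mathrm{kl}\left(\frac1c\Big[\widehat{\zeta_Q}-\frac12\Big]+\frac12\;\middle\|\;\frac1c\Big[\zeta_Q-\frac12\Big]+\frac12\right)\le\frac1m\left[\overline k\cdot\mathrm{KL}(Q\|P)+\ln\frac{m+1}\delta\right].
$$

**Proof** In Theorem 1, take $a=\frac{q+\varepsilon}{p+\varepsilon}$ and $b=\frac{1-q+\varepsilon}{1-p+\varepsilon}$ with $\varepsilon>0$. Then $ap+b(1-p)-1\le2\varepsilon$. As $\varepsilon\downarrow0$, the sum $q\ln a+(1-q)\ln b$ tends to $\mathrm{kl}(q\|p)$, including when $p$ or $q$ is $0$ or $1$. ∎

The argument also covers the auxiliary Theorem 1 of [4], which allows an arbitrary prior $\overline P$ and posterior $\overline Q$ on products. Take $L=d\overline Q/d\overline P$ and read Equation 3 as the definition of $q$ and $p$. The right-hand side of Equation 4 becomes $\mathrm{KL}(\overline Q\|\overline P)$, and nothing else changes.

For comparison, when the standard proof of the PAC-Bayes theorem is written into the argument of [4], Equations 3 and 4 are followed by the chain

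$$
\begin{aligned}
m\,\mathrm{kl}(q\|p)&\le\mathbf E_Q\,m\,\mathrm{kl}\big(\tfrac Nm\big\|r\big)\\
&\le\overline k\cdot\mathrm{KL}(Q\|P)+\ln\mathbf E_P\,e^{m\,\mathrm{kl}(N/m\|r)}\\
&\le\overline k\cdot\mathrm{KL}(Q\|P)+\ln M .
\end{aligned}
$$

Each step rests on a lemma with its own proof. The first needs the joint convexity of $\mathrm{kl}$, together with Jensen's inequality in two variables. The second needs the Donsker-Varadhan change of measure. The third needs the estimate $\mathbf E_S\,e^{m\,\mathrm{kl}(N/m\|r)}\le m+1$, followed by Markov's inequality. Langford's version [3] keeps the first step and proves $m\,\mathrm{kl}(N/m\|r)\le\ln(1/B)$ before changing measure.

That last inequality is Equation 6 with the weights $a=\frac{N}{mr}$ and $b=\frac{m-N}{m(1-r)}$. These weights vary from one draw to the next, which is why a convexity lemma is then needed to recombine the draws. With common weights, Equation 6 and $\ln V\le V-1$ replace both the binomial estimate and the convexity lemma, and the first inequality of the chain is neither proved nor used. The change of measure remains, in the elementary form $\ln U\le U-1$.

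## 4 The Bound for the Exponential and Sigmoid Losses

To apply Theorem 2, one only needs $c$ and $\overline k$. With $G(t)=\sum_k|g(k)|t^k$, they are $c=G(1)$ and $\overline k=G'(1)/G(1)$. We record them for the two losses that [4] tracks during Adaboost.

### 4.1 Constants for the Exponential Loss

For the loss $\frac12\exp(-\beta yf_Q(\mathbf x))$ with $\beta>0$, we have $G(t)=e^{\beta t}-1$. Hence

$$
c=e^\beta-1,\qquad \overline k=\frac{\beta}{1-e^{-\beta}},
$$

in agreement with [4].

### 4.2 Constants for the Sigmoid Loss

For the loss $\frac12+\frac12\tanh(-\beta yf_Q(\mathbf x))$ with $0<\beta<\pi/2$, we have $G(t)=\tan(\beta t)$. Hence

$$
c=\tan\beta,\qquad \overline k=\frac{\beta}{\sin\beta\cos\beta}.
$$

The value of $\overline k$ printed in [4, Section 4.2] lacks the factor $\beta$ in the numerator. This does not affect their theorem.

## 5 Conclusion

The risk bound of [4] follows, with its exact constants and for all posteriors simultaneously, by averaging Equation 7 for a sample that satisfies Equation 5. We have kept the random products of [4]. The simplification lies in the part of the argument that was delegated to the PAC-Bayes theorem: weighting all draws by the same two numbers removes the need to bound their individual divergences and then recombine them. For the linear loss, where $g(1)=1$ and all other coefficients vanish, the same lines prove the PAC-Bayes theorem itself.

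## Footnotes

¹ We make the usual assumption that $(h,\mathbf x)\mapsto h(\mathbf x)$ is jointly measurable. Both theorems hold on the measurable event given by Equation 5, so no measurable choice of posterior is needed.

² If $\overline k<\infty$, then $\mathbf E_Q|\ln L|\le\overline k\,\mathbf E_{h\sim Q}\big|\ln\frac{dQ}{dP}(h)\big|<\infty$, because $\mathrm{KL}(Q\|P)<\infty$ and $x\ln x\ge-1/e$. If $\overline k=\infty$ and one reads $\infty\cdot0$ as $0$, the only nontrivial case is $Q=P$, where $L=1$ and Equation 4 is immediate.
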